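# Ecosystem Viable Yields for a Predator and a Prey under a Common Fishing Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecosystem viable yields (EVY) are catches that can be guaranteed forever while biomasses stay above safety levels. Their known expression rests on an explicit viability kernel, obtained when each species has its own harvesting effort. The case of a common effort was left open. We treat it for a generic predator–prey couple, under a growth condition at the safety levels, a log-convexity property of the gear, and a condition excluding overshoot of the prey. The viability kernel is then described exactly by a test over a bounded number $n$ of years, and the EVY follow. When catches are subtracted from biomasses, log-convexity holds if the predator is at most as catchable as the prey. In this range we give explicit bounds on $n$, of optimal order. For every larger catchability ratio, the description can fail. For a Lotka–Volterra model of the Peruvian anchovy–hake couple, two years suffice.

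## 1 Introduction

The ecosystem approach to fisheries asks that catches be set jointly for species that interact. Some interactions are trophic: one species eats another. Others are technical: one gear catches several species, so that their fishing mortalities cannot be chosen separately (Clark, 1990). Many fisheries have both.

Viability theory (Aubin, 1991; Béné, Doyen and Gabay, 2001) expresses sustainability as the ability to keep biomasses and catches above minimal levels for all time. The initial states for which this is possible form the *viability kernel*. De Lara, Ocaña, Oliveros-Ramos and Tam (2012), following Ocaña et al. (2009), computed this kernel for a generic ecosystem model and derived *ecosystem viable yields* (EVY) from it. Their theorem needs one effort per species. They point out that it is not valid when a single effort acts on both species, which they call the multioutput setting, and they leave that case open.

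Other works do not, to our knowledge, give the exact kernel in that setting. De Lara, Gajardo and Ramírez (2011) cover technical interactions, with lower and upper estimates of the kernel under production constraints. Their dynamics must increase with the state, which excludes predation. Bonneuil and Müllers (1997) describe predator–prey kernels in continuous time, without catch requirements. Regnier and De Lara (2015) add uncertainty to the two-effort model and compute kernels numerically. Gajardo, Hermosilla and Picarelli (2021) characterize sustainable thresholds over a given finite horizon by dynamic programming, and Briton et al. (2020) study mixed fisheries by simulation.

We obtain the exact kernel, over the infinite horizon, for a predator and a prey under a common effort. We keep the growth condition of De Lara et al. (2012) at the minimal levels. In place of the second effort, we assume predator–prey signs, a log-convexity property of the gear, and a one-dimensional condition against overshoot of the prey. These assumptions are not needed with two efforts, so our theorem covers the case they excluded but does not contain theirs. We show that neither of the last two assumptions can simply be dropped.

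With a common effort, a critical predator biomass $z^\star$ appears. A state is viable exactly when the predator can be brought to $z^\star$ or below within $n$ years, where $n$ depends neither on the state nor on the minimal catches. Growing a known viable set backward in time is a classical way to approximate a kernel from inside, but in general it does not terminate (see Liu and Ozay, 2022). Here we prove termination by showing that superfluous years can be deleted from a harvesting plan.

Section 2 states the results. Section 3 applies them to a Lotka–Volterra system and to the Peruvian anchovy–hake parameters. Section 4 discusses their limits. Appendix A recalls the viability notions that we use, and Appendix B contains the proofs.

## 2 Ecosystem viable yields under a common effort

We first recall the result for separate efforts. We then present the model with one effort, describe its viable states and yields, and estimate the number of years that the description involves.

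### 2.1 A brief recall on separate efforts

Let $x=(y,z)$ denote two biomasses, harvested with efforts $v$ and $w$:

$$y_{t+1}=y_tR_y(x_t,v_t),\qquad z_{t+1}=z_tR_z(x_t,w_t).\tag{1}$$

Fix minimal biomasses $B_y,B_z>0$ and minimal catches $C_y,C_z\ge0$. Put $B=(B_y,B_z)$ and $\mathbb K=[B_y,\infty)\times[B_z,\infty)$. A state $x_0$ is *viable* if some efforts ensure

$$x_t\in\mathbb K,\qquad v_ty_t\ge C_y,\qquad w_tz_t\ge C_z\qquad\text{for all }t\ge0.\tag{2}$$

Suppose that each growth factor is continuous and nonincreasing in its effort, with a nonpositive limit at $+\infty$, and that

$$R_y(B,C_y/B_y)\ge1,\qquad R_z(B,C_z/B_z)\ge1.\tag{3}$$

Proposition 2 of De Lara et al. (2012) states that the viable states are the $x\in\mathbb K$ with

$$yR_y(x,C_y/y)\ge B_y,\qquad zR_z(x,C_z/z)\ge B_z.\tag{4}$$

The proof sends both biomasses to the corner $B$ in one year. A single effort cannot do so in general.

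### 2.2 Predator–prey model with one effort

From now on $y$ is a prey, $z$ is its predator, and $w_t=v_t$:

$$y_{t+1}=y_tR_y(y_t,z_t,v_t),\qquad z_{t+1}=z_tR_z(y_t,v_t).\tag{5}$$

We write $\mathbb V$ for the set of viable states. An effort is *acceptable* at $x$ if it is at least $v_{\min}(x)$, and $Y(x)$ is the largest prey biomass that an acceptable effort leaves for the next year:

$$v_{\min}(x)=\max\{C_y/y,\;C_z/z\},\qquad Y(x)=yR_y\big(x,v_{\min}(x)\big).$$

**Definition 1.** The growth factors in (5) are *of predator–prey type* if they are continuously differentiable for $x\in\mathbb K$ and $v\in\mathbb R$, and if:

- $\partial_vR_y<0$, $\partial_vR_z<0$, $\partial_yR_y\le0$, $\partial_zR_y<0$ and $\partial_yR_z>0$;
- at each state, each factor takes every positive value as $v$ ranges over $\mathbb R$;
- $\bar y:=\sup_{x\in\mathbb K}yR_y(x,0)$ is finite, and $R_y(B_y,z,0)<1$ for large $z$.

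Negative efforts serve only as notation, since they are never acceptable.

For $x\in\mathbb K$ and $h>0$, a unique effort $v$ satisfies $R_y(x,v)=h$. With this effort, we set

$$\Gamma(x,h)=R_z(y,v),\qquad\text{and then}\qquad G(x,y')=z\,\Gamma(x,y'/y).\tag{6}$$

Thus $G(x,y')$ is next year's predator biomass when the effort brings the prey to $y'$.

**Definition 2.** The gear is *log-convex* if, for every $x\in\mathbb K$ with $\Gamma(x,1)\ge1$, the function $\Gamma(x,\cdot)$ is positive and $u\mapsto\log\Gamma(x,e^u)$ is convex.

Two standard families illustrate this. In both, $k>0$ is the catchability of the predator relative to the prey. Counting the predator catch as $kvz$ would only rescale $C_z$.

For *additive harvesting*, $R_y=r_y(y,z)-v$ and $R_z=r_z(y)-kv$. Then

$$\Gamma(x,h)=1-k+kh+kE(x),\qquad E(x)=\frac{r_z(y)-1}{k}-\big(r_y(x)-1\big).\tag{7}$$

The gear is log-convex when $k\le1$, because $\log(b+ke^u)$ is convex for $b\ge0$. Setting $v=w$ in the Lotka–Volterra model of De Lara et al. (2012) gives $k=1$.

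For *exponential harvesting*, $R_y=r_y(y,z)e^{-v}$ and $R_z=r_z(y)e^{-kv}$, with $r_y,r_z>0$. Then $\Gamma(x,h)=\Gamma(x,1)h^k$, and the gear is log-convex for every $k$.

### 2.3 Viable states

Define $\hat v(y)$ by $R_z(y,\hat v(y))=1$. This effort holds the predator constant. Put $v^\star=\hat v(B_y)$. We assume the predator's half of (3), written for the common effort:

$$R_z\big(B_y,v_{\min}(B)\big)\ge1,\qquad\text{that is,}\qquad C_y\le v^\star B_y\ \text{ and }\ C_z\le v^\star B_z.\tag{8}$$

While the predator is held at $B_z$, the prey follows the map

$$f(y)=yR_y\big(y,B_z,\hat v(y)\big),\qquad\text{with}\quad M:=\sup_{y\ge B_y}f(y)\le\bar y.$$

If $f(B_y)\ge B_y$, there is a unique $z^\star\ge B_z$ with $R_y(B_y,z^\star,v^\star)=1$. The point $x^\star=(B_y,z^\star)$ is then a viable equilibrium. We say that there is *no overshoot* if

$$f(y)\ge B_y\qquad\text{for all }y\in[B_y,M].\tag{9}$$

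**Definition 3.** A *descent of length $\ell\ge1$* from $x_0\in\mathbb K$ is a sequence of prey levels

$$Y(x_0)\ge y_1\ge\dots\ge y_\ell=B_y$$

such that the numbers $z_{t+1}=G(y_t,z_t,y_{t+1})$ satisfy $z_t\ge z^\star$ for $1\le t<\ell$, and $z_\ell\le z^\star$.

A descent involves the minimal catches in its first year only. Its last value $z_\ell$ may be below $B_z$.

**Theorem 4.** *Assume that the growth factors are of predator–prey type, that the gear is log-convex, and that (8) holds.*

1. *If $f(B_y)<B_y$, then $\mathbb V$ is empty.*
2. *If $f(B_y)\ge B_y$ and (9) holds, there is an integer $n$, independent of $C_y$ and $C_z$, such that*
$$\mathbb V=\{x\in\mathbb K\mid x\text{ admits a descent of length at most }n\}.\tag{10}$$
*While respecting (2), every viable state can be driven in at most $n$ years into the set*
$$\Lambda=\big(\{B_y\}\times[B_z,z^\star]\big)\cup\big([B_y,M]\times\{B_z\}\big)$$
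*and kept there.*

*Both statements remain true if the requirement $w_t=v_t$ is relaxed to $w_t\le v_t$.*

The proof is in §B.1. When $n=1$, formula (10) reads

$$\mathbb V=\{x\in\mathbb K\mid Y(x)\ge B_y,\ \ G(x,B_y)\le z^\star\}.\tag{11}$$

The first inequality is the counterpart of (4), and the second is due to the common effort.

In case 2, the prey's half of (3) follows from $f(B_y)\ge B_y$. In case 1, both species may well grow at the corner under the least acceptable effort, and yet no state is viable. Log-convexity prevents a manager from reducing a large predator stock by letting the prey build up and then fishing in a pulse. Condition (9) is used only to prove that states with a descent are viable.

The method of De Lara et al. (2012) is to show that the usual viability algorithm stops. It cannot prove (10): when $v_{\min}(B)<v^\star$, that algorithm never stops (see the end of §B.1).

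### 2.4 Ecosystem viable yields

The objects $v^\star$, $f$, $z^\star$ and $n$ do not depend on the minimal catches. This lets us solve (10) for them.

**Corollary 5.** *Assume the hypotheses of Theorem 4(2) with zero minimal catches, and let $x_0$ be viable for zero minimal catches. Among its descents of length at most $n$, take one with least $y_1$, and define $\bar v$ by $y_0R_y(x_0,\bar v)=y_1$. Then minimal catches satisfying (8) can be guaranteed from $x_0$, with biomasses in $\mathbb K$, if and only if they do not exceed*

$$C_y^\star(x_0)=\min\{v^\star B_y,\ \bar v\,y_0\},\qquad C_z^\star(x_0)=\min\{v^\star B_z,\ \bar v\,z_0\}.\tag{12}$$

These are the EVY under a common effort. Like the original EVY, they are maximal within the range allowed by the growth condition.

### 2.5 How many years are needed

For additive harvesting, $E(x^\star)=0$ and $\partial_yE>0$. Hence there is $c>0$ such that

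$$E(y,z^\star)\ge c\,(y/B_y-1)\qquad\text{for }B_y\le y\le\bar y.\tag{13}$$

**Proposition 6.** *Under the hypotheses of Theorem 4(2), the following values of $n$ are valid.*

1. *For exponential harvesting, $n=1$.*
2. *For additive harvesting with $k\le1$, $n=\lfloor2+\pi\sqrt{2/c}\rfloor$. If $c\ge1$, one may take $n=1$.*
3. *For additive harvesting with $k=1$ and $c<1$, the least integer $n\ge2$ with $4^{n-1}c^3\ge1-c$. This integer is at most $2+\frac32\log_2(1/c)$, and equals $2$ when $c\ge\frac12$.*

The orders $c^{-1/2}$ for $k<1$ and $\log(1/c)$ for $k=1$ cannot be improved, nor can the restriction $k\le1$.

**Proposition 7.** *Consider the additive Lotka–Volterra models (14) below.*

1. *Let $0<k\le1$ and $0<c\le1/20$. Some model satisfying (13) and the hypotheses of Theorem 4(2) has a viable state all of whose descents have length at least*
$$\log_{10}(1/c)-1\quad\text{if }k=1,\qquad\qquad\tfrac18\sqrt{(1-k)/c}\quad\text{if }k<1.$$
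2. *Let $k>1$. Each of the two statements of Theorem 4 fails for some model that satisfies all its hypotheses except log-convexity.*

The examples for $k>1$ use pulse fishing, whose advantages are well known in multicohort fisheries (Spulber, 1983; Clark, 1990).

## 3 Application to the anchovy–hake couple

### 3.1 Viable states for a Lotka–Volterra system

Consider

$$R_y=R-ay-\alpha z-v,\qquad R_z=L+\beta y-kv,\tag{14}$$

with $R>1$, $0<L<1$ and $a,\alpha,\beta>0$. These factors are of predator–prey type. Put

$$A=a+\beta/k,\qquad D=R-1+(1-L)/k,\qquad\mu=1+D-\alpha B_z.$$

Then

$$E=Ay+\alpha z-D,\qquad v^\star=\frac{L-1+\beta B_y}{k},\qquad z^\star=\frac{D-AB_y}{\alpha},\qquad f(y)=y(\mu-Ay),$$

and (13) holds with $c=AB_y$.

The inequality $f(B_y)\ge B_y$ means $c\le\mu-1$. Since $f$ is concave and $M\le\mu^2/(4A)$, condition (9) then holds as soon as

$$\frac{\mu^2}{4}\Big(\mu-\frac{\mu^2}{4}\Big)\ge c.\tag{15}$$

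This is automatic for $\mu\le2$. Indeed, $\xi(\mu-\xi)$ increases on $[0,\mu/2]$, and $\mu-1\le\mu^2/4\le\mu/2$.

Condition (9) cannot be dropped. Take $R=10$, $a=\alpha=k=1$, $L=0.9$, $\beta=0.1$, $B=(4,0.1)$ and zero minimal catches. The corner has a descent of length one. However, preserving the predator requires $v_0\le0.3$, which gives $y_1\ge22.4$ and then $y_2<0$.

For $k=1$, formula (11) is exact on a cone, whatever the value of $n$.

**Proposition 8.** *Consider (14) with $k=1$, under the hypotheses of Theorem 4(2), and put*
$$\omega=\frac{(1-AB_y)\,z^\star}{B_y(1+\alpha z^\star)}.$$
*A state $x\in\mathbb K$ with $z\ge\omega y$ is viable if and only if*

$$y\big(R-ay-\alpha z-v_{\min}(x)\big)\ge B_y\quad\text{and}\quad z\Big(\frac{B_y}{y}+Ay+\alpha z-D\Big)\le z^\star.\tag{16}$$

### 3.2 The Peruvian parameters

We use the parameters fitted by De Lara et al. (2012) for 1971–1981 and impose $v=w$. This illustrates the effect of a common effort and is not meant to describe the actual fleets. With biomasses in millions of tonnes,

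$$R=2.25,\quad L=0.945,\quad a=\frac{2.25}{67.113},\quad\alpha=1.22,\quad\beta=0.04845,\quad B=(7,\,0.2).$$

We find $A\approx0.08198$, $D=1.305$, $c\approx0.574$, $\mu=2.061$, $v^\star\approx0.284$ and $z^\star\approx0.599$. The left side of (15) is about $1.06$, so there is no overshoot.

Condition (8) allows minimal catches up to about 1,989,000 t of anchovy and 56,800 t of hake. The corresponding figures with two efforts are 5,399,000 t and 56,800 t. For minimal catches satisfying (8), Proposition 6 shows that a two-year test decides the viability of every state.

For $y\le21$, the kernel is given by the closed form (16). Here $\omega\approx0.02108$, and Proposition 8 covers $z\ge\omega y$. If $z<\omega y$ and $7\le y\le21$, then

$$G(x,B_y)\le\omega\max_{7\le y\le21}\big[7+y(0.1077\,y-1.305)\big]<0.58<z^\star.$$

The second inequality in (16) therefore holds, and the first is necessary and sufficient. For viable states in this range, the EVY (12) are obtained with $\bar v=R-ay_0-\alpha z_0-7/y_0$.

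As an example, take the state $(7,\,0.65)$. With two efforts, it supports guaranteed catches of 1,500,000 t of anchovy and 56,000 t of hake. With one effort it is not viable even for zero minimal catches, since $G(x,B_y)\approx0.69>z^\star$.

## 4 Conclusion

Under the assumptions of Theorem 4, a common effort does not prevent an exact and finite description of the viability kernel and of the EVY. Besides the risk of too little prey, there is now the risk of a predator stock that cannot be reduced without depleting the prey. The level $z^\star$ and the descent test determine when this happens.

We have treated two species, deterministic dynamics, unbounded efforts, and minimal catches satisfying (8). For additive harvesting with $k>1$, we have shown that pulses can create further viable states, but we have not described the kernel.

## Appendix A. Discrete-time viability

A path is *viable* if it satisfies (2). A set $S\subset\mathbb K$ is a *viability domain* if, from each of its states, some acceptable effort leads back into $S$. Every viability domain is contained in $\mathbb V$. So is every state from which such a domain can be reached while respecting (2).

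Let $\mathbb V_j$ be the set of states from which (2) can be respected for $0\le t\le j$. The usual viability algorithm computes this decreasing sequence. If $\mathbb V_{j+1}=\mathbb V_j$, then $\mathbb V=\mathbb V_j$ (Aubin, 1991; Saint-Pierre, 1994).

## Appendix B. Viable control with a common effort

Along any sequence of states, we write $h_t=y_{t+1}/y_t$ and $g_t=z_{t+1}/z_t$. Inequalities between states are componentwise.

### B.1 Expression of the viability kernel

We use three elementary facts.

**(F1)** By the implicit function theorem and Definition 1, $\Gamma$ is $C^1$, with positive partial derivatives in $y$, $z$ and $h$. Thus $G$ is strictly increasing in $y'$. When $z^\star$ is defined, $\Gamma(x^\star,1)=1$, so $\Gamma(x,1)>1$ for $x\ge x^\star$, $x\ne x^\star$. By Definition 2, $\Gamma(x,\cdot)>0$ for $x\ge x^\star$. Hence $G$ is strictly increasing in $z$ on $z\ge z^\star$.

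**(F2)** An effort under which the predator does not grow is acceptable. Indeed, if $x\in\mathbb K$ and $R_z(y,v)\le1$, then (8) gives
$$v\ge\hat v(y)\ge v^\star\ge v_{\min}(B)\ge v_{\min}(x).$$
In particular, $G(x,y')\le z$ implies $y'\le Y(x)$. This fact does not use log-convexity.

**(F3)** A viable path with $w_t\le v_t$ has $v_t\ge v_{\min}(x_t)$. It therefore satisfies
$$y_{t+1}\le Y(x_t),\qquad z_{t+1}\ge G(x_t,y_{t+1}).$$

Our necessary conditions use only (F3), and our constructions use $w_t=v_t$. This will prove the last sentence of Theorem 4.

The first lemma averages logarithmic growth rates over time, a familiar device in population dynamics (see Hofbauer, Hutson and Jansen, 1987).

**Lemma 9.** *Let $\zeta\ge B_z$ satisfy $\Gamma(B_y,\zeta,1)>1$. Every viable path has $z_t<\zeta$ for some $t\ge1$.*

**Proof.** Suppose that $z_t\ge\zeta$ for all $t\ge1$. The function $\gamma(u)=\log\Gamma(B_y,\zeta,e^u)$ is increasing and convex, and $\gamma(0)>0$. By (F1), (F3) and Jensen's inequality,

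$$\log\frac{z_{N+1}}{z_1}\ \ge\ \sum_{t=1}^N\gamma(\log h_t)\ \ge\ N\gamma\Big(\frac1N\log\frac{B_y}{y_1}\Big)\ \longrightarrow\ +\infty.$$

So $z_t\to\infty$, and $h_t\le R_y(B_y,z_t,0)$ is eventually bounded by a constant less than $1$. This contradicts $y_t\ge B_y$. $\square$

If $f(B_y)<B_y$, the effort that holds the prey constant at $B$ is less than $v^\star$, so $\Gamma(B,1)>1$. Lemma 9 with $\zeta=B_z$ proves Theorem 4(1).

From now on, assume $f(B_y)\ge B_y$. For $\zeta\ge z^\star$, a *$\zeta$-route* of length $\ell\ge1$ from $x_0\in\mathbb K$ is a sequence $y_1,\dots,y_\ell\ge B_y$ such that:

- $y_1\le Y(x_0)$ and $y_\ell=B_y$;
- the numbers $z_{t+1}=G(x_t,y_{t+1})$ satisfy $z_t\ge z^\star$ for $1\le t<\ell$, and $z_\ell\le\zeta$.

The prey levels need not decrease, and the efforts after the first year need not be acceptable. Every descent is a $z^\star$-route.

**Lemma 10.** *Let $N\ge1$ and $x_0,\dots,x_{N-1}\in\mathbb K$, and let $y_N\ge B_y$ and $z_N\le\zeta$. Suppose that $y_1\le Y(x_0)$ and that $z_{t+1}\ge G(x_t,y_{t+1})$ for $t<N$. Then $x_0$ has a $\zeta$-route of length at most $N$.*

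**Proof.** Put $\tilde z_0=z_0$ and $\tilde z_{t+1}=G(y_t,\tilde z_t,y_{t+1})$. Stop at the first $\ell\ge1$ with $\tilde z_\ell\le\zeta$. By (F1) and induction, $\tilde z_t\le z_t$ up to that time, so $\ell\le N$. Replacing $y_\ell$ by $B_y$ can only lower $\tilde z_\ell$, and gives a route. $\square$

**Lemma 11.** *In a shortest $\zeta$-route from $x_0$, for every $1\le t<\ell$ we have $z_t>\zeta$, $h_t<1$, $g_t<1$, and*

$$G(x_{t-1},y_{t+1})>z_{t+1}.\tag{17}$$

**Proof.** Minimality and Lemma 10 give $z_t>\zeta$. For the other claims we argue backward in $t$, starting from $h_{\ell-1}\le1$.

Suppose that $h_t\le1$. If (17) failed, we could delete $x_t$ and obtain a shorter route from Lemma 10. For $t=1$, this uses $y_2\le y_1\le Y(x_0)$. So (17) holds, and
$$z_{t+1}<G(x_{t-1},y_{t+1})\le G(x_{t-1},y_t)=z_t.$$
Thus $g_t<1<\Gamma(x_t,1)$, which forces $h_t<1$.

It remains to show that $h_{t-1}\le1$ when $t\ge2$. Suppose not. Since $x_{t-1}\ge x^\star$, we get $g_{t-1}>1$ and $x_t\ge x_{t-1}$. Let $\gamma(\xi)=\log\Gamma(x_{t-1},e^\xi)$, $u=\log h_{t-1}>0$ and $u'=\log h_t<0$. Both $0$ and $u+u'$ lie in $[u',u]$, so convexity gives
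$$\gamma(u+u')+\gamma(0)\le\gamma(u)+\gamma(u').$$
As $\gamma(0)\ge0$, it follows that
$$\Gamma(x_{t-1},h_{t-1}h_t)\le g_{t-1}\Gamma(x_{t-1},h_t)\le g_{t-1}g_t.$$
This contradicts (17). $\square$

**Lemma 12.** *Shortest $\zeta$-routes have length at most some $n$ independent of $x_0$, $\zeta$, $C_y$ and $C_z$.*

**Proof.** By (6), at the point $(x^\star,B_y)$ we have
$$\partial_yG+\partial_{y'}G=z^\star\,\partial_y\Gamma(x^\star,1)>0.$$
By continuity, there is a box $Q=[B_y,B_y+s]\times[z^\star,z^\star+s]$, with $s>0$, such that
$$\partial_yG(\tilde x,B_y)+\partial_{y'}G(x,\xi)>0\qquad\text{for }x,\tilde x\in Q,\ \ \xi\in[B_y,B_y+s].$$

Let $x$ and $x'=(y',z')$ lie in $Q$, with $z'=G(x,y')$. Since $G(B_y,z',B_y)\ge z'$,

$$G(x',B_y)-G(x,B_y)\ \ge\ \int_{B_y}^{y'}\big[\partial_yG(\xi,z',B_y)+\partial_{y'}G(x,\xi)\big]\,d\xi\ \ge\ 0.\tag{18}$$

Consider a shortest route with $\ell\ge3$. Lemma 11 gives $x_1\ge\dots\ge x_{\ell-1}\ge x^\star$. If $x_{\ell-2}$ were in $Q$, so would be $x_{\ell-1}$, and (18) would contradict (17) at $t=\ell-1$. Hence each of $x_1,\dots,x_{\ell-2}$ dominates $(B_y+s,z^\star)$ or $(B_y,z^\star+s)$.

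Choose $\theta\in(0,1)$ such that $\Gamma(\cdot,\theta)\ge1$ at these two points. Since $g_t<1$, we get $h_t<\theta$ for $1\le t\le\ell-2$. Therefore
$$B_y\le\theta^{\ell-2}y_1\le\theta^{\ell-2}\bar y,$$
which bounds $\ell$. $\square$

**Lemma 13.** *If $x\in\mathbb K$, $Y(x)\ge B_y$ and $G(x,B_y)\le z^\star$, some acceptable effort sends $x$ into $\Lambda$. Under (9), $\Lambda$ is a viability domain.*

**Proof.** The effort that brings the prey to $B_y$ is acceptable. If $G(x,B_y)\ge B_z$, it leads to the vertical part of $\Lambda$.

Otherwise, use the smaller effort $v$ with $zR_z(y,v)=B_z$. By (F2), it is acceptable and $v\ge\hat v(y)$. The next prey level lies between $B_y$ and $f(y)\le M$, so we reach the horizontal part of $\Lambda$.

A state of the vertical part has $G(x,B_y)\le z\le z^\star$. By (F2), the first assertion applies to it. On the horizontal part, the effort $\hat v(y)$ is acceptable and leads to $(f(y),B_z)$, which belongs to $\Lambda$ by (9). $\square$

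**Proof of Theorem 4(2).** Let $n$ be given by Lemma 12, and let $x_0$ be viable. For each $\zeta>z^\star$, Lemmas 9 and 10 provide a $\zeta$-route. A shortest one has length at most $n$ and decreasing prey levels in $[B_y,\bar y]$. Let $\zeta\downarrow z^\star$ along a sequence for which the length is constant and the prey levels converge. By continuity of $G$, the limit is a descent.

Conversely, suppose that $x_0$ has a descent, and take a shortest $z^\star$-route, of length $\ell\le n$. Its first effort is acceptable by definition. Its later efforts are acceptable by Lemma 11 and (F2). The states $x_0,\dots,x_{\ell-1}$ lie in $\mathbb K$. Follow the route until $x_{\ell-1}$, then apply Lemma 13 to enter $\Lambda$ and stay there. $\square$

**Proof of Corollary 5.** For zero minimal catches, the descents of a given length form a compact set. Hence the least $y_1$ is attained. Minimal catches enter Definition 3 only through $y_1\le Y(x_0)$. By (10), under (8), $x_0$ is therefore viable if and only if $v_{\min}(x_0)\le\bar v$. Together with (8), this gives (12). $\square$

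We finally check the claim of §2.3 about the viability algorithm. Suppose that $v_{\min}(B)<v^\star$, and take $x_0=(B_y,z^\star+\varepsilon)$ with $\varepsilon>0$. For fixed $j$ and small $\varepsilon$, holding the prey at $B_y$ until time $j$ uses efforts close to $v^\star$. Hence $x_0\in\mathbb V_j$. Along a descent from $x_0$, however, $\sum_t\log h_t=0$. Jensen's inequality for $u\mapsto\log\Gamma(x^\star,e^u)$ would then give $z_\ell\ge z_0>z^\star$. So $x_0\notin\mathbb V$, and $\mathbb V_j\ne\mathbb V$ for every $j$.

### B.2 Proof of Proposition 6

It suffices to bound the length $\ell$ of a shortest $z^\star$-route, since such a route is a descent. Choose units in which $B_y=z^\star=1$.

**Part 1.** If $\ell\ge2$, then $G(x_0,y_2)=z_1h_1^k<z_1\Gamma(x_1,1)h_1^k=z_2$. This contradicts (17).

**Part 2.** Put $E_t=E(x_t)$, $\delta_t=1-h_t$ and $\lambda_t=1-h_t/g_t$. By (7), $G(x,y')$ is affine in $y'$ with slope $kz/y$. For $1\le t<\ell$, this gives the identity

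$$G(x_{t-1},y_{t+1})-G(x_t,y_{t+1})=kz_t\,(\delta_t\lambda_{t-1}-E_t).\tag{19}$$

By (13) and (17),

$$c(y_t-1)\le E_t<\delta_t\lambda_{t-1}.\tag{20}$$

Here $y_t>1$, $\lambda_{t-1}<1$ and $0<\delta_t\le(y_t-1)/y_t$. Therefore

$$y_t<1/c\qquad(1\le t<\ell).\tag{21}$$

In particular, $\ell=1$ if $c\ge1$.

For $2\le t<\ell$ we have $0<g_{t-1}<1$, so $\lambda_{t-1}<\delta_{t-1}$ and $c(y_t-1)<\delta_t\delta_{t-1}$. Write $y_t=1/\cos^2\varphi_t$, with $\pi/2>\varphi_1>\dots>\varphi_\ell=0$, and put $\Delta_t=\varphi_t-\varphi_{t+1}$. Using $1-\xi^2\le2(1-\xi)$, we obtain

$$\delta_t\le2\,\frac{\cos\varphi_{t+1}-\cos\varphi_t}{\cos\varphi_{t+1}}\le2\Delta_t\tan\varphi_t,$$

$$\delta_{t-1}\le2\big(1-\cos\Delta_{t-1}+\tan\varphi_t\sin\Delta_{t-1}\big)\le\Delta_{t-1}^2+2\Delta_{t-1}\tan\varphi_t.$$

Since $y_t-1=\tan^2\varphi_t$ and $\Delta_t\le\tan\varphi_t$, it follows that
$$c<2\Delta_{t-1}^2+4\Delta_{t-1}\Delta_t\le2(\Delta_{t-1}+\Delta_t)^2.$$
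Taking square roots and summing over $2\le t<\ell$ gives $(\ell-2)\sqrt{c/2}\le2\varphi_1<\pi$.

**Part 3.** Let $k=1$, so that $g_t=h_t+E_t$. Put $m_t=z_tE_t$ and $q_t=z_t/y_t$. The dynamics and (20) give

$$q_{t+1}=q_t+\frac{m_t}{y_{t+1}},\qquad0<m_t<\delta_t\,m_{t-1}\qquad(1\le t<\ell).\tag{22}$$

Suppose that $\ell\ge3$. We have $m_{\ell-1}\ge c(y_{\ell-1}-1)$ and $\delta_{\ell-1}=(y_{\ell-1}-1)/y_{\ell-1}$. Hence $m_{\ell-2}>cy_{\ell-1}>c$. Since $q_\ell\le1$, (22) yields
$$q_1\le q_{\ell-2}=q_{\ell-1}-\frac{m_{\ell-2}}{y_{\ell-1}}<1-c.$$
Consequently $m_0=z_1-z_0h_0<(1-c)y_1$. Using $\delta_th_t\le1/4$, then (22) and (21), we get

$$4^{-(\ell-2)}\ \ge\ \prod_{t=1}^{\ell-2}\delta_th_t\ >\ \frac{m_{\ell-2}}{m_0}\cdot\frac{y_{\ell-1}}{y_1}\ >\ \frac{c}{(1-c)y_1^2}\ >\ \frac{c^3}{1-c}.$$

So $4^{n-1}c^3\ge1-c$ implies $\ell\le n$. $\square$

### B.3 Proof of Proposition 7

**Part 1.** Take $B=(1,1)$, zero minimal catches, and
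$$R=1+\tfrac74c,\qquad a=\tfrac c2,\qquad\alpha=c,\qquad L=1-\tfrac{kc}4,\qquad\beta=\tfrac{kc}2.$$
Then $E=c(y+z-2)$, $v^\star=c/4$, $z^\star=1$, $\mu=1+c$ and $M\ge1/(4c)$. All the hypotheses hold. On $\mathbb K$ we have $\Gamma(x,h)\ge1-k+kh\ge h^k$. Thus $z_t/y_t^k$ is nondecreasing along a descent, and $z_t\le y_t^k\le y_t$ for all $t$.

Let $y_0=2$ if $k<1$, and $y_0=1/(10c)$ if $k=1$. The state $(y_0,1)$ lies in $\Lambda$. By (10) and compactness, $\mathbb V$ is closed. So there is a largest $z_0\in[1,y_0]$ such that $x_0=(y_0,z_0)$ is viable. Moreover,

$$1<y_0\big(1-\tfrac32cy_0\big)\le Y(x_0)<y_0.\tag{23}$$

We claim that no sequence of prey levels at least $1$, with $y_1\le Y(x_0)$, produces a predator level strictly below $1$. Otherwise, increase $z_0$ slightly and replace $y_1$ by its minimum with the new value of $Y$. The strict inequality persists by continuity. Lemma 10, applied at the first $t\ge1$ with $z_t\le1$, gives a $z^\star$-route from the new state. By Lemma 11 a shortest one is a descent, so the new state is viable. This contradicts the maximality of $z_0$.

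Take a shortest $z^\star$-route from $x_0$. By the claim, $z_\ell=1$. Fix $0\le t<\ell$ and insert a prey level $y'=\theta y_t$ between $y_t$ and $y_{t+1}$. Here $h_t<\theta<1$, and we require $y'\le Y(x_0)$ if $t=0$. The inserted state $x'=(y',z')$ satisfies
$$1\le z'=z_{t+1}+k\frac{z_t}{y_t}(y'-y_{t+1})\le y',$$
so $E(x')\le2c(y'-1)$.

If $G(x',y_{t+1})<z_{t+1}$, following the remaining prey levels would bring the predator strictly below $1$, by (F1). The claim excludes this. Identity (19) therefore gives

$$\Big(1-\frac{h_t}{\theta}\Big)\Big(1-\frac{\theta}{\Gamma(x_t,\theta)}\Big)\ \le\ E(x')\ \le\ 2c(\theta y_t-1).\tag{24}$$

*Case $k=1$.* Suppose that $h_t\le1/10$, and take $\theta=1/5$, which (23) allows. Then $y_t\ge10$ and $0.9\,cy_t\le E(x_t)\le1/5$. The left side of (24) is at least
$$\frac12\cdot\frac{E(x_t)}{1/5+E(x_t)}\ge\frac54E(x_t)>cy_t,$$
a contradiction. So every $h_t$ exceeds $1/10$, and $\ell>\log_{10}y_0=\log_{10}(1/c)-1$.

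*Case $k<1$.* Take $\theta=\sqrt{h_t}$ and suppose that $(1-\theta)^2>4c/(1-k)$. Then $\theta<1-2\sqrt c\le1-3c$, so (23) allows the insertion. We have $\Gamma(x_t,\theta)\le2$ and $\Gamma(x_t,\theta)-\theta\ge(1-k)(1-\theta)$. The left side of (24) thus exceeds $2c$, while its right side is at most $2c$. This contradiction shows that
$$y_t-y_{t+1}\le4(1-\theta)\le8\sqrt{c/(1-k)}.$$
These differences sum to $1$, which gives the bound on $\ell$.

**Part 2.** Let $k>1$, $\eta=2k/(k-1)$, $p=6k\eta$, and
$$S=\{(y,z)\mid1\le y\le2\eta,\ \ 1\le z\le2y^p\}.$$
For $\rho>0$ and $\varepsilon\in\{0,\rho\}$, take $B=(1,1)$, $C_y=C_z=\rho/4$, and
$$R=1+\rho+2\rho^2,\qquad a=\alpha=\rho^2,\qquad L=1-k\rho,\qquad\beta=k(2\rho+\varepsilon).$$
Then $v^\star=\rho+\varepsilon$, so (8) holds, and
$$E=2\rho(y-1)+\varepsilon y+\rho^2(y+z-2)\ge0\quad\text{on }\mathbb K.$$
Choose $\rho$ so small that $k\rho<1/2$ and $\mu\le2$, and that $E\le1/\eta$ and $\rho^2(y+z-2)\le\rho/4$ on $S$.

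We check that $S$ is a viability domain.

- If $y<\eta$, use $v=\rho/4$. The prey's growth factor $h$ lies in $[1+\rho/2,\,2]$. The predator's factor $g$ satisfies $1\le g\le1+3k\eta\rho\le h^p$. So the next state is in $S$.
- If $y\ge\eta$, use the effort with $g=1/z$, which is acceptable by (F2). By (7), $h=1+(g-1)/k-E$, which lies in $[1/\eta,\,1]$. The next state $(hy,1)$ is in $S$.

For $\varepsilon=\rho$, we have $f(1)=1-\rho<1$ although $\mathbb V\supset S$. So Theorem 4(1) fails.

For $\varepsilon=0$, we have $z^\star=1$ and (9) holds. The state $(1,2)\in S$ is viable. A descent from it would have $1\le y_1\le1+\rho$, $z_1\ge2$, and $g_t\ge1-k(y_t-y_{t+1})$ for $t\ge1$. Hence $z_\ell\ge2(1-k\rho)>1$, which is impossible. So (10) fails for every $n$. $\square$

### B.4 Proof of Proposition 8

Conditions (16) say that there is a descent of length one, so they are sufficient.

Conversely, suppose that a viable state $x_0$ has a shortest $z^\star$-route of length $\ell\ge2$. Then $G(x_0,B_y)>z^\star$. With $q_t=z_t/y_t$, this gives $z_1>z^\star+q_0(y_1-B_y)$, and hence
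$$E(x_1)>(A+\alpha q_0)(y_1-B_y).$$
By (22), $q_1\le z^\star/B_y$, so $\lambda_0=1-q_0/q_1\le1-q_0B_y/z^\star$. Also $0<\delta_1\le(y_1-B_y)/B_y$. The inequality $0<E(x_1)<\delta_1\lambda_0$ from (20) now yields
$$B_y(A+\alpha q_0)<1-q_0B_y/z^\star,$$
that is, $q_0<\omega$. A viable state with $z_0\ge\omega y_0$ therefore has a descent of length one. $\square$
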